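# Optimal convergence rates of a game theoretic reinforcement learning algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu, Zhu, Chen and Liu analyzed a learning algorithm for finite $N$-player games in which each player repeats the better of its last two actions and explores at a diminishing rate $\epsilon(t)$. Their theorem requires $\sum_t\epsilon(t)^N=\infty$, and they derive from it the rate $O(t^{-1/(N+1)})$. We show that the correct exponent is about half as large. In every game, play converges in probability to the stochastically stable states if $\sum_t\epsilon(t)^{\lceil N/2\rceil}=\infty$, and its law converges to the limiting distribution if $\sum_t\epsilon(t)^{\lfloor N/2\rfloor+1}=\infty$. The corresponding rates are $O(t^{-1/\lceil N/2\rceil})$ and $O(t^{-1/(\lfloor N/2\rfloor+1)})$. Measurement noises and heterogeneous exploration rates are allowed. Explicit games show that neither condition can be weakened and that no choice of $\epsilon(t)$ gives a better rate.

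*Key words:* Learning in games; Stochastic stability; Inhomogeneous Markov chains

## 1 Introduction

Learning in games is a standard design tool for distributed control. In many applications an agent observes only its own actions and the utilities they produce, so the learning rule must be payoff-based. For discrete games, such rules usually combine a simple adjustment with rare random exploration. Their long-run behavior is then described by the stochastically stable states (Young, 1993).

Marden et al. (2009) study payoff-based rules with a fixed exploration rate. Zhu and Martínez (2013) let the rate diminish and prove convergence in probability for coverage games. The closest work to ours is Hu et al. (2016), which treats arbitrary finite games and gives a convergence rate. Its main theorem assumes that the product of the $N$ exploration rates is not summable. The authors deduce that $O(\delta^{-(N+1)})$ iterations suffice for error $\delta$, and that the schedule $t^{-1/N}$ is the best $p$-series for their bound. For a different rule, log-linear learning in potential games, finite-time bounds are given by Maddux et al. (2024).

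There is also a general theory of finite Markov chains with vanishing transition probabilities. Hajek (1988) and Tsitsiklis (1989) give convergence criteria, and Trouvé (1996) identifies optimal convergence exponents. These results are expressed through the depths of the traps of a given chain, and leave open how deep the traps of a learning rule can be as the game varies. Robles (1998) and Chen and Chow (2001) study diminishing mutation rates in evolutionary models.

*Contribution:* We determine the exact worst-case behavior of the algorithm of Hu et al. (2016), without modifying it. The exponent $N$ in their condition is replaced by $\lceil N/2\rceil$ for convergence to the stochastically stable set, and by $\lfloor N/2\rfloor+1$ for convergence in law. The exponent $N+1$ in the iteration count is replaced by the same two numbers, and we prove matching lower bounds.

The gain comes from a simple observation. Two action profiles are joined by at most $N$ unilateral moves, and each move hurts the mover in at most one direction. Hence one of the two directions contains at most $\lfloor N/2\rfloor$ costly moves.

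## 2 Problem formulation and learning algorithm

This section recalls the model and the algorithm of Hu et al. (2016).

### 2.1 Game formulation

**Players.** The player set is $\mathcal V=\{1,\dots,N\}$ with $N\ge2$. Player $i$ has a finite action set $\mathcal A_i$ with at least two elements. An action profile is $s=(a^1,\dots,a^N)\in\mathcal S=\prod_i\mathcal A_i$.

**Utility.** The functions $u_i:\mathcal S\to\mathbb R$ are arbitrary. After iteration $t$, player $i$ receives $\tilde u_i(t)=u_i(s(t))+w_i(t)$, where $w_i(t)$ is a measurement noise.

**Informational constraint.** A player can use only its own past actions and received utilities.

### 2.2 Problem statement

We ask which exploration rates make the algorithm below converge in every $N$-player game, and what is the fastest rate that can be guaranteed.

### 2.3 Learning algorithm

In the *RL algorithm*, $s(0)$ and $s(1)$ are independent and uniform on $\mathcal S$. At each iteration $t\ge2$, the players act independently as follows.

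1. With probability $\tilde\epsilon_i(t)$, player $i$ *explores*: it draws $a^i(t)$ uniformly from $\mathcal A_i$.
2. Otherwise it *exploits*: it plays $a^i(t-1)$ if $\tilde u_i(t-1)\ge\tilde u_i(t-2)$, and $a^i(t-2)$ if not.

## 3 Analysis

### 3.1 Notations and assumptions

We write $\|\cdot\|$ for the $L^1$ norm of a signed measure and for the induced norm of a kernel. The exploration rates have the form
$$\tilde\epsilon_i(t)=\gamma_i\,\epsilon(t)\,(1+\eta_i(t))\in(0,1],$$
where $\gamma_i>0$ is a constant, $\epsilon(t)>0$ is common to all players, and $\eta_i(t)$ is a relative exploration deviation. Put
$$\bar\eta(t)=\sup_{\tau\ge t}\max_i|\eta_i(\tau)|,\qquad \kappa_1=\lceil N/2\rceil,\qquad \kappa_2=\lfloor N/2\rfloor+1 .$$

**Assumption 1.** The vectors $w(t)=(w_1(t),\dots,w_N(t))$ are i.i.d. and independent of the initial profiles and of the players' random choices.

**Assumption 2.** The sequence $\epsilon(t)$ is nonincreasing, $\epsilon(t)\to0$, and $\bar\eta(t)\to0$.

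Hu et al. (2016) use the additive deviations $e_i(t)=\gamma_i\epsilon(t)\eta_i(t)$ and assume that $e_r(t)=\max_i|e_i(t)|^N/\prod_i\tilde\epsilon_i(t)$ tends to zero. This is equivalent to $\bar\eta(t)\to0$, and $e_r(t)$ is then of order $\max_i|\eta_i(t)|^N$. Thus Assumption 2 follows from their assumption on the rates, without its non-summability requirement.

**Markov chain induced by the RL algorithm.** Let $z(t)=(s(t-2),s(t-1))$ be the memory at the start of iteration $t$. This index is shifted by two relative to Hu et al. (2016). We identify $(s,s)$ with $s$, so that $\mathcal S$ is also the set of diagonal memories.

Each noise sample enters two comparisons, so $z(t)$ need not be Markov. We therefore set $X(t)=z(t)$ if $z(t)\in\mathcal S$, and $X(t)=(z(t),w(t-2))$ otherwise. On the diagonal the outcome of the comparison is irrelevant. Hence $X(t+1)$ is a function of $X(t)$, of $w(t-1)$ and of the random choices at iteration $t$. The last two are independent of $X(2),\dots,X(t)$, so $X$ is a Markov chain.

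The state space is $\mathcal S\cup\mathcal O$, where $\mathcal O$ consists of the off-diagonal states. We write $P_t$ for the kernel of iteration $t$, and $P_{t^*,t}=P_{t^*}\cdots P_{t-1}$.

**Stochastically stable states.** With small constant rates $\gamma_i\epsilon$, the chain has a unique stationary law. By Lemma 3 below, this law converges as $\epsilon\to0$ to a distribution $\pi^*$ on $\mathcal S$. The support $\Lambda^*$ of $\pi^*$ is the set of *stochastically stable states*, as in Lemma 2 of Hu et al. (2016). With $\pi(t)$ the law of $z(t)$, the two errors of interest are
$$M(t)=\Pr\{z(t)\notin\Lambda^*\},\qquad D(t)=\|\pi(t)-\pi^*\|.$$
Clearly $M(t)\le D(t)$.

### 3.2 Main analytical results

The first theorem gives the upper bounds. It is proved in Section 5.

**Theorem 1.** *Let Assumptions 1 and 2 hold. There are an integer $t_{min}$ and constants $C,c_1,c_2>0$ such that, for every law of $(s(0),s(1))$ and all $t\ge t^*\ge t_{min}$:*

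*(P1)*
$$M(t)\le C\epsilon(t^*)+2M(t^*)\exp\Big(-c_1\sum_{\tau=t^*}^{t-1}\epsilon(\tau)^{\kappa_1}\Big);$$

*(P2)*
$$D(t)\le C\big(\epsilon(t^*)+\bar\eta(t^*)\big)+2D(t^*)\exp\Big(-c_2\sum_{\tau=t^*}^{t-1}\epsilon(\tau)^{\kappa_2}\Big).$$

*The constant $c_2$ depends only on $N$, the $|\mathcal A_i|$ and the $\gamma_i$. In particular, $M(t)\to0$ if $\sum_t\epsilon(t)^{\kappa_1}=\infty$, and $D(t)\to0$ if $\sum_t\epsilon(t)^{\kappa_2}=\infty$.*

The second theorem shows that both exponents are exact. It is proved in Section 6.

**Theorem 2.** *Fix $N\ge3$ and $\gamma_1,\dots,\gamma_N$. There are $c_0>0$ and noise-free games $\Gamma^{(1)},\Gamma^{(2)}$, with two actions per player, for which the following holds. For every positive sequence $\epsilon(t)$, monotone or not, and all deviations with $|\eta_i(t)|\le1/2$:*

*(Q1) In $\Gamma^{(1)}$, $M(t)\to0$ only if $\sum_t\epsilon(t)^{\kappa_1}=\infty$. Moreover, $\limsup_t t^{1/\kappa_1}M(t)\ge c_0$.*

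*(Q2) In $\Gamma^{(2)}$, $D(t)\to0$ only if $\sum_t\epsilon(t)^{\kappa_2}=\infty$. Moreover, $\limsup_t t^{1/\kappa_2}D(t)\ge c_0$.*

*For $N=2$, (Q1) holds as stated. Property (Q2) holds if all exploration rates are less than $1$ and the uniform initialization is replaced by a suitable fixed one.*

## 4 Discussion

### 4.1 Explicit convergence rate

**Corollary 1.** *Let Assumptions 1 and 2 hold.*

*(a) If $\epsilon(t)=(\alpha/t)^{1/\kappa_1}$ for large $t$, with $\alpha\ge6/c_1$, then $M(t)=O(t^{-1/\kappa_1})$.*

*(b) If $\epsilon(t)=(\alpha/t)^{1/\kappa_2}$ for large $t$, with $\alpha\ge6/c_2$, and $\bar\eta(t)=O(\epsilon(t))$, then $D(t)=O(t^{-1/\kappa_2})$.*

*If $\alpha$ is replaced by $\ln t$, the respective error is still $O(\epsilon(t))$.*

The proof is in Section 5.4. The schedule in (b) does not depend on the utilities or on the noise law. The logarithmic schedules require only the knowledge of $N$. The table compares the guarantees.

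| Error | Series required to diverge | Iterations for error $\delta$ |
|---|---|---|
| $M$ and $D$, Hu et al. (2016) | $\sum\epsilon(t)^N$ | $O(\delta^{-(N+1)})$ |
| $D$, this paper | $\sum\epsilon(t)^{\lfloor N/2\rfloor+1}$ | $O(\delta^{-(\lfloor N/2\rfloor+1)})$ |
| $M$, this paper | $\sum\epsilon(t)^{\lceil N/2\rceil}$ | $O(\delta^{-\lceil N/2\rceil})$ |

For two players, the rate $t^{-1/3}$ becomes $t^{-1/2}$ for $D$ and $t^{-1}$ for $M$.

### 4.2 Optimal exploration rates

Hu et al. (2016, Section 4.4) raise the question of the best exploration rates and optimize their upper bound over $p$-series. Theorem 2 and Corollary 1 determine the optimal worst-case order of the error itself, over all infinite sequences $\epsilon(t)$. It is attained by $\epsilon(t)\asymp t^{-1/\kappa_1}$ for $M$ and by $\epsilon(t)\asymp t^{-1/\kappa_2}$ for $D$.

### 4.3 Exploration deviations

The deviations enter (P2) linearly, whereas the bound of Hu et al. (2016) contains the smaller quantity $e_r(t^*)$. The following example shows that the linear term is needed, so that this part of their bound requires correction.

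Consider noise-free matching pennies with $\gamma=(1+h,1)$. Between successive diagonal states, play advances along the four-cycle of improving moves with probability $\gamma_i\epsilon/2+O(\epsilon^2)$, where $i$ is the mover. All other changes have probability $O(\epsilon^2)$. The limiting distribution $\pi_h^*$ therefore gives each profile a weight proportional to $1/\gamma_i$, and $\|\pi^*_h-\pi^*_0\|=h/(2+h)$.

Now take $\gamma=(1,1)$, $\epsilon(t)=t^{-1/2}/2$ and $\eta_2=0$. Let $\eta_1=1/j$ on the $j$th of a sequence of consecutive time intervals. Choose the intervals successively, each sufficiently long. Theorem 1, applied with $\gamma=(1+1/j,1)$, gives $D(t)\ge1/(4j)$ at the end $t$ of the $j$th interval. For a suitable $t^*$ in that interval, however, $e_r(t^*)$, $\epsilon(t^*)$ and the exponential terms are all $O(j^{-2})$.

## 5 Proofs

We prove Theorem 1 and Corollary 1. The letters $C,c$ denote positive constants that may change from line to line and do not depend on $t$, $t^*$ or $\epsilon$. Put $\bar\gamma=2\max_i\gamma_i$.

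We work with $\epsilon\le\epsilon_0\le1/2$ and $t\ge t_{min}$, where $\epsilon(t_{min})\le\epsilon_0$ and $\bar\eta(t_{min})\le1/2$. We decrease $\epsilon_0$ and increase $t_{min}$ finitely many times along the way.

### 5.1 Analysis of the algorithm with a frozen common rate

We first show that the chain returns quickly to the diagonal.

**Lemma 1.** *There is an integer $L$, depending only on $N$ and $|\mathcal S|$, such that $L$ iterations without exploration bring any state into $\mathcal S$ with probability at least $1/2$.*

**Proof.** Without exploration, a player who repeats an action keeps it forever. So if $X(t+L)\in\mathcal O$, some player $i$ has changed its action at each of the iterations $t,\dots,t+L-1$. This requires
$$\tilde u_i(t-1)>\tilde u_i(t)>\dots>\tilde u_i(t+L-2).$$
Fix $i$ and a deterministic sequence of $L$ profiles for these times. Some profile occurs in it at least $\lceil L/|\mathcal S|\rceil$ times, and the noises at those times must be strictly decreasing. A union bound gives probability at most $N|\mathcal S|^L/\lceil L/|\mathcal S|\rceil!$, which tends to $0$ as $L\to\infty$. ∎

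The *signal* $\xi$ of an iteration records which players explore and which actions they draw. Let $|\xi|$ be the number of explorers. Let $K_\xi$ be the transition kernel given $\xi$, restricted to transitions from $\mathcal O$ to $\mathcal O$. By Lemma 1 and continuity, there is $\theta_0\in(0,1/2]$ such that $\bar K=\sum_\xi\theta_0^{|\xi|}K_\xi$ satisfies $\|\bar K^L\|\le2/3$. Hence, for some $\rho\in(0,1)$,
$$\|\bar K^n\|\le C\rho^n. \tag{1}$$
We require $\bar\gamma\epsilon_0\le\theta_0$.

The *frozen chain* with parameter $\epsilon$ uses the rates $\gamma_i\epsilon(1+\eta_i(t))$. Its kernels are denoted by $P_t^\epsilon$, so that $P_t=P_t^{\epsilon(t)}$. They are Lipschitz in $\epsilon$ uniformly in $t$, and their restrictions to $\mathcal O$ are dominated by $\bar K$. Telescoping gives the following fact.

**(F)** A product of $n$ consecutive restrictions to $\mathcal O$ has norm at most $C\rho^n$ and is $Cn\rho^n$-Lipschitz in $\epsilon$.

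Let $H_t^\epsilon(\zeta,\cdot)$ be the law of the first state in $\mathcal S$ visited at or after time $t$ by the frozen chain with $X(t)=\zeta$. By (F), $H_t^\epsilon$ is Lipschitz in $\epsilon$ uniformly in $t$. Define a stochastic matrix $Q_t^\epsilon$ on $\mathcal S$ by the first of the identities
$$P_t^\epsilon H_{t+1}^\epsilon=Q_t^\epsilon\ \text{ on }\mathcal S,\qquad P_t^\epsilon H_{t+1}^\epsilon=H_t^\epsilon\ \text{ on }\mathcal O. \tag{2}$$
The second is the Markov property. We write $Q^\epsilon$ for the matrix obtained when all deviations vanish.

A *move* $x\to y$ changes the action of exactly one player $i$. It is *worsening* if $u_i(y)<u_i(x)$. The next lemma counts the explorations that a transition needs, in the manner of Young (1993) and Zhu and Martínez (2013).

**Lemma 2.** *There are integers $r(x,y)\ge1$ and constants $c_*,C_*>0$ such that, for $x\ne y$:*

*(a) Both $Q_t^\epsilon(x,y)$ and $Q^\epsilon(x,y)$ lie in $[c_*\epsilon^{r(x,y)},C_*\epsilon^{r(x,y)}]$.*

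*(b) $|Q_t^\epsilon(x,y)-Q^\epsilon(x,y)|\le C\bar\eta(t)Q^\epsilon(x,y)$.*

*(c) $Q^\epsilon(x,y)$ extends analytically to a neighborhood of $\epsilon=0$.*

*(d) Every move has $r(x,y)\le2$, and a move that is not worsening has $r(x,y)=1$.*

**Proof.** Let $\omega$ range over finite sequences of signals whose first signal contains an exploration. Write $\ell(\omega)$ for the length and $k(\omega)$ for the total number of explorations. Let $J_\omega(x,y)$ be the probability, given these signals, that the chain started at $x$ first returns to $\mathcal S$ after $\ell(\omega)$ steps, at $y$. This probability does not depend on the rates.

Let $r(x,y)$ be the least $k(\omega)$ with $J_\omega(x,y)>0$. Then $r(x,x)=1$. For $x\ne y$ it is finite, since all players may draw $y$ twice. By (1),
$$\sum_{\ell(\omega)=\ell}\theta_0^{k(\omega)}J_\omega(x,y)\le C\rho^\ell,\qquad\text{so}\qquad \sum_\omega\ell(\omega)(\bar\gamma\epsilon)^{k(\omega)}J_\omega(x,y)\le C\epsilon^{r(x,y)}. \tag{3}$$

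For $x\ne y$ we have $Q_t^\epsilon(x,y)=\sum_\omega p_t^\epsilon(\omega)J_\omega(x,y)$, where $p_t^\epsilon(\omega)\le(\bar\gamma\epsilon)^{k(\omega)}$ is the probability of seeing $\omega$ from time $t$ on. The upper bound in (a) follows from (3). The lower bound follows by keeping one term with $k(\omega)=r(x,y)$ and $J_\omega(x,y)>0$.

The probability $p_t^\epsilon(\omega)$ is a product of $N\ell(\omega)$ factors. Removing the deviations one factor at a time changes it by at most $N\ell(\omega)\bar\eta(t)(\bar\gamma\epsilon)^{k(\omega)}$ in total. With (3) and (a), this proves (b).

Without deviations, the probability of $\omega$ is a polynomial in $\epsilon$. For complex $\epsilon$ its modulus is at most $(\bar\gamma|\epsilon|)^{k(\omega)}(1+\bar\gamma|\epsilon|)^{N\ell(\omega)}$. By (3) the series converges uniformly in a small disc, which proves (c).

Finally, a move by player $i$ is completed if $i$ draws the new action twice in a row and nobody else explores. If the move is not worsening, a single draw at time $t$ suffices whenever $w_i(t)\ge w_i(t-1)$. This event has probability at least $1/2$, which proves (d). ∎

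Call a stochastic matrix on $\mathcal S$ *$\epsilon$-admissible* if its off-diagonal entries lie in the intervals of Lemma 2(a). We take $\epsilon_0$ so small that every choice of entries from these intervals leaves diagonal entries of at least $1/2$. Let $\pi_\epsilon$ be the stationary distribution of $Q^\epsilon$.

**Lemma 3.** *The map $\epsilon\mapsto\pi_\epsilon$ is Lipschitz on $(0,\epsilon_0]$. The limit $\pi^*$ of Section 3.1 exists and equals $\lim_{\epsilon\to0}\pi_\epsilon$. The stationary distribution $\pi_R$ of any $\epsilon$-admissible $R$ satisfies $\pi_R(y)\ge c$ for $y\in\Lambda^*$ and $\pi_R(x)\le C\epsilon$ for $x\in\mathcal S\setminus\Lambda^*$.*

**Proof.** We use the tree formula (Freidlin and Wentzell, 2012, Chapter 6, Lemma 3.1). It states that the stationary weight of $x$ in an irreducible finite chain is proportional to the sum, over spanning trees directed to $x$, of the products of the edge probabilities.

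By Lemma 2(c), $\pi_\epsilon(x)$ is thus a ratio of analytic functions. It is bounded for $\epsilon>0$, so it has no pole at $0$ and is Lipschitz near $0$.

With constant rates, $X$ leaves $\mathcal S$ with probability $O(\epsilon)$ per step, and by (1) its sojourns in $\mathcal O$ have bounded mean. Since $Q^\epsilon$ is irreducible, $X$ has a unique stationary law. This law is proportional to $\pi_\epsilon$ on $\mathcal S$ and gives mass $O(\epsilon)$ to $\mathcal O$, which identifies the limit.

The tree formula also gives $c\pi_\epsilon\le\pi_R\le C\pi_\epsilon$, and the last assertion follows. ∎

### 5.2 Stationary distributions with exploration deviations

We now show that the chain started from $\pi^*$ stays close to $\pi^*$. As in Anily and Federgruen (1987) and Hu et al. (2016), we use the bounded variation of $\pi_{\epsilon(t)}$. The deviations need not have bounded variation, so they require a stability estimate of the kind discussed by Saloff-Coste and Zúñiga (2010). The auxiliary lemma below adapts the concave-profile argument of Lovász and Simonovits (1990).

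Let $n=2^{|\mathcal S|}$ and $0<\theta\le1/(2n)$. For a positive probability vector $\pi$ on $\mathcal S$, define
$$\phi_\pi(v)=v+\theta\sum_{B\subseteq\mathcal S}\big(\min\{v,\pi(B)\}-v\,\pi(B)\big),\qquad v\in[0,1],$$
$$\mathcal K(\pi)=\{\mu\in\mathbb R^{\mathcal S}:\ \mu(\mathcal S)=1,\ \mu(A)\le\phi_\pi(\pi(A))\text{ for all }A\subseteq\mathcal S\}.$$

**Lemma 4.** *(a) We have $\pi\in\mathcal K(\pi)$, and every $\mu\in\mathcal K(\pi)$ satisfies $|\mu(x)-\pi(x)|\le n\theta\,\pi(x)$ for all $x$.*

*(b) Every point of $\mathcal K(\pi)$ is within $C\|\pi-\pi'\|$ of $\mathcal K(\pi')$, where $C$ depends only on $|\mathcal S|$.*

*(c) Let $Q,R$ be stochastic matrices with $\pi Q=\pi$. Suppose that $R(x,x)\ge1/2$ for all $x$, and that $|R(x,y)-Q(x,y)|\le\frac\theta3Q(x,y)$ for $x\ne y$. Then $\mu R\in\mathcal K(\pi)$ for every $\mu\in\mathcal K(\pi)$.*

**Proof.** The function $\phi=\phi_\pi$ is concave, with $\phi(0)=0$, $\phi(1)=1$ and $\phi(v)\ge v$. Its slopes lie in $[1-n\theta,1+n\theta]$. Part (a) follows from $1-\phi(1-\pi(x))\le\mu(x)\le\phi(\pi(x))$.

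For (b), replacing $\pi$ by $\pi'$ changes each right-hand side $\phi_\pi(\pi(A))$ by at most $3\|\pi-\pi'\|$. Now apply the bound of Hoffman (1952): the distance from a point to a nonempty polyhedron is at most the largest constraint violation times a constant that depends only on the constraint matrix.

For (c), fix a nonempty proper subset $A$ and let $v=\pi(A)$. The left and right slopes of $\phi$ at $v$ satisfy $\phi'_--\phi'_+\ge\theta$, because of the term $B=A$. They also satisfy $\phi'_-+\phi'_+\le3$.

Put $A_u=\{x:R(x,A)>u\}$. Then $A_u\supseteq A$ for $u<1/2$, and $A_u\subseteq A$ for $u>1/2$. Bounding $\phi$ by its right tangent at $v$ in the first range and by its left tangent in the second, we get
$$(\mu R)(A)=\int_0^1\mu(A_u)\,du\le\phi(v)+\phi'_+\sum_{x\notin A}\pi(x)R(x,A)-\phi'_-\sum_{x\in A}\pi(x)R(x,A^c).$$
With $Q$ in place of $R$, the two sums have a common value $F$, by stationarity. Hence
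$$(\mu R)(A)-\phi(v)\le F\big[\phi'_+(1+\theta/3)-\phi'_-(1-\theta/3)\big]\le0.\qquad∎$$

**Lemma 5.** *For all $t\ge t^*\ge t_{min}$,*
$$\|\pi^*P_{t^*,t}-\pi^*\|\le C\big(\epsilon(t^*)+\bar\eta(t^*)\big),\qquad 1-(\pi^*P_{t^*,t})(\Lambda^*)\le C\epsilon(t^*).$$

**Proof.** We construct measures $\nu_t$ that stay close to $\pi^*$ and almost satisfy $\nu_{t+1}=\nu_tP_t$.

*Off-diagonal part.* Given functions $h_\tau:\mathcal S\to[0,2]$ for $t^*\le\tau<t$, define
$$O_t^\epsilon=\sum_{\tau=t^*}^{t-1}\sum_{x\in\mathcal S}h_\tau(x)\pi_\epsilon(x)\,\Pr{}^\epsilon\{X(\tau+1),\dots,X(t)\in\mathcal O,\ X(t)\in\cdot\mid X(\tau)=x\},$$
where $\Pr^\epsilon$ refers to the frozen chain. Put $b_t^\epsilon=O_t^\epsilon H_t^\epsilon$. By (F) and Lemma 3, both measures are Lipschitz in $\epsilon$, uniformly in $t^*$, $t$ and the $h_\tau$.

A signal sequence $\omega$ contributes to $b_t^\epsilon$ for at most $\ell(\omega)$ starting times $\tau$. Therefore (3), Lemma 2(a) and stationarity give
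$$b_t^\epsilon(y)\le C\sum_x\pi_\epsilon(x)\epsilon^{r(x,y)}\le C\pi_\epsilon(y)\big(\epsilon+1-Q^\epsilon(y,y)\big)\le C\epsilon\,\pi_\epsilon(y). \tag{4}$$
In particular $\|O_t^\epsilon\|=\|b_t^\epsilon\|\le C\epsilon$.

*Recursion.* Let $\delta=\epsilon(t^*)+\bar\eta(t^*)$ and $\theta=C'\delta$, with $C'$ chosen below. Take $t_{min}$ so large that $\theta\le1/(2n)$. Start with $\mu_{t^*}=\pi_{\epsilon(t^*)}$.

Suppose that $\mu_t\in\mathcal K(\pi_{\epsilon(t)})$ and $h_{t^*},\dots,h_{t-1}$ have been defined. With $\epsilon=\epsilon(t)$, set
$$g_t=\mu_t-b_t^\epsilon,\qquad h_t=g_t/\pi_\epsilon,\qquad \nu_t=g_t+O_t^\epsilon .$$
Lemma 4(a) gives $\frac12\pi_\epsilon\le\mu_t\le\frac32\pi_\epsilon$. By (4), $(1-C\epsilon)\mu_t\le g_t\le\mu_t$, so $h_t$ takes values in $[0,2]$.

The restriction of $\nu_tP_t$ to $\mathcal O$ is $O_{t+1}^\epsilon$. Put $\mu'=\nu_tP_tH_{t+1}^\epsilon$. Using (2), we obtain
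$$\nu_tP_t=\mu'-b_{t+1}^\epsilon+O_{t+1}^\epsilon,\qquad \mu'=g_tQ_t^\epsilon+b_t^\epsilon=\mu_tR, \tag{5}$$
where $R$ is the stochastic matrix with off-diagonal entries $R(x,y)=\frac{g_t(x)}{\mu_t(x)}Q_t^\epsilon(x,y)$.

The diagonal of $R$ is at least $1/2$. By Lemma 2(b), its off-diagonal entries differ from those of $Q^\epsilon$ by a relative error of at most $C\delta$, where $C$ does not depend on $C'$. Choose $C'=3C$. Then Lemma 4(c) gives $\mu'\in\mathcal K(\pi_\epsilon)$.

By Lemmas 3 and 4(b), we can pick $\mu_{t+1}\in\mathcal K(\pi_{\epsilon(t+1)})$ within $C(\epsilon(t)-\epsilon(t+1))$ of $\mu'$. This completes the recursion.

*Error.* Compare (5) with $\nu_{t+1}=\mu_{t+1}-b_{t+1}^{\epsilon(t+1)}+O_{t+1}^{\epsilon(t+1)}$. The Lipschitz bounds give
$$\|\nu_{t+1}-\nu_tP_t\|\le C\big(\epsilon(t)-\epsilon(t+1)\big).$$
Markov kernels do not increase the norm. Moreover, $\|\nu_{t^*}-\pi^*\|$ and $\|\nu_t-\mu_t\|$ are at most $C\epsilon(t^*)$. Summing the errors gives $\|\pi^*P_{t^*,t}-\mu_t\|\le C\epsilon(t^*)$.

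Finally, Lemmas 3 and 4(a) give $\|\mu_t-\pi^*\|\le C\delta$ and $\mu_t(\mathcal S\setminus\Lambda^*)\le\frac32\pi_{\epsilon(t)}(\mathcal S\setminus\Lambda^*)\le C\epsilon(t^*)$. ∎

### 5.3 Proof of Theorem 1

Given profiles $x\ne y$, change the coordinates in which they differ one at a time. This gives a path of at most $N$ moves through distinct profiles. Let $d$ be the number of worsening moves on the path, and $d'$ the number on the reversed path. A move and its reverse cannot both be worsening, so
$$d+d'\le N. \tag{6}$$
We use (6) in two claims. In both, the waiting time at an intermediate profile pays for one exploration of the next move. This is the step-by-step effect of Ellison (2000).

**Claim 1.** *For probability measures $\lambda,\lambda'$ and $t\ge t^*\ge t_{min}$,*
$$\|(\lambda-\lambda')P_{t^*,t}\|\le2\|\lambda-\lambda'\|\exp\Big(-c_2\sum_{\tau=t^*}^{t-1}\epsilon(\tau)^{\kappa_2}\Big).$$

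**Proof.** The constants in this proof depend only on $N$, the $|\mathcal A_i|$ and the $\gamma_i$. Assume $\epsilon_0\le1/L$.

Starting at $t^*$, divide the iterations into consecutive *blocks*, ending a block as soon as its sum of $\epsilon(\tau)$ reaches $1$. A complete block has at least $L$ iterations. Its sum is at most $2$, and is at least $1/2$ without the last iteration. Since all rates are at most $1/2$, the probability that nobody explores in a block is at least $p_0=e^{-4N\bar\gamma}$.

Let $\underline\epsilon$ be a lower bound for $\epsilon(\tau)$ on a complete block. The following statements hold over that block.

1. A state in $\mathcal S$ is preserved with probability at least $p_0$. By Lemma 1, any state is brought into $\mathcal S$ with probability at least $p_0/2$.

2. For a move $x\to y$ that is not worsening, the chain goes from $x$ to $y$ with probability at least $c$. Indeed, let $i$ be the mover and let $\tau$ be any iteration of the block except the last. It suffices that the only exploration in the block is a draw of the new action by $i$ at $\tau$, and that $w_i(\tau)\ge w_i(\tau-1)$. These events are disjoint for different $\tau$, and each has probability at least $p_0\gamma_i\epsilon(\tau)/(4|\mathcal A_i|)$.

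3. For a worsening move, the probability is at least $c\underline\epsilon$. Use the same argument with draws at both $\tau$ and $\tau+1$, and no condition on the noise.

Group the blocks into *rounds* of $N+1$ blocks, starting at times $T_0=t^*,T_1,\dots$. Run two independent copies of the chain, from arbitrary states, through the round $[T_{j-1},T_j)$. With probability at least $p_0^2/4$, they are at some $x,y\in\mathcal S$ after the first block.

If $x=y$, let both copies stay there. Otherwise, by (6), one direction of a path between $x$ and $y$ has at most $\lfloor N/2\rfloor=\kappa_2-1$ worsening moves. Let the copy at its start follow it, one move per block, and then stay. Let the other copy stay throughout. By statements 1–3, the copies agree at time $T_j$ with probability at least $c\,\epsilon(T_j)^{\kappa_2-1}$, where we may assume $c\le\ln2$.

By the coupling bound on the Dobrushin coefficient, the round contracts differences of probability measures by the factor $1-c\,\epsilon(T_j)^{\kappa_2-1}$. If exactly $J$ rounds are complete by time $t$, monotonicity gives
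$$\sum_{\tau=t^*}^{t-1}\epsilon(\tau)^{\kappa_2}\le2(N+1)\Big(1+\sum_{j=1}^J\epsilon(T_j)^{\kappa_2-1}\Big).$$
Multiplying the contraction factors proves the claim with $c_2=c/(2N+2)$. ∎

**Claim 2.** *From any state at time $t^*\ge t_{min}$, the probability of avoiding $\Lambda^*$ at all times $t^*,\dots,t$ is at most $2\exp\big(-c_1\sum_{\tau=t^*}^{t-1}\epsilon(\tau)^{\kappa_1}\big)$.*

**Proof.** *Step 1: homogeneous chains.* Let $R$ be $\epsilon$-admissible. Let $e(x,y)$ be the probability that the $R$-chain started at $x$ reaches $y$ before it is again at $x$. We use the standard identity
$$\pi_R(x)e(x,y)=\pi_R(y)e(y,x).$$
Both sides equal the reciprocal of the mean commute time between $x$ and $y$, and reversibility is not needed (Aldous and Fill, 2002, Chapter 2).

Fix $x\in\mathcal S\setminus\Lambda^*$ and $y\in\Lambda^*$, and take a path $x=x_0,\dots,x_l=y$ as in (6). Since $1-R(x_j,x_j)\le C\epsilon$, Lemma 2(d) gives
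$$e(x,y)\ge R(x_0,x_1)\prod_{j=1}^{l-1}\frac{R(x_j,x_{j+1})}{1-R(x_j,x_j)}\ge c\,\epsilon^{1+d}.$$
Likewise $e(y,x)\ge c\,\epsilon^{1+d'}$. The identity and Lemma 3 turn this into $e(x,y)\ge c\,\epsilon^{d'}$.

By (6), $\min\{1+d,d'\}\le\lfloor(N+1)/2\rfloor=\kappa_1$. From any starting state, the mean number of visits to $x$ before reaching $y$ is therefore at most $1/e(x,y)\le C\epsilon^{-\kappa_1}$. Summing over $x$, the vector $V_R$ of mean hitting times of $\Lambda^*$ satisfies $V_R\le C\epsilon^{-\kappa_1}$.

*Step 2: a common Lyapunov function.* We use the policy improvement argument of dynamic programming. Call an admissible matrix *extreme* if each off-diagonal entry is an endpoint of its interval. There are finitely many choices of endpoints, and for each of them $V_R$ is a rational function of $\epsilon$. Hence a single choice maximizes $\sum_xV_R(x)$ among extreme matrices for all small $\epsilon$. Denote its vector by $V_\epsilon$. We claim that every admissible $R$ satisfies
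$$1+(RV_\epsilon)(x)\le V_\epsilon(x),\qquad x\in\mathcal S\setminus\Lambda^*. \tag{7}$$

If not, then by linearity (7) fails at some $x$ for an extreme row. Substitute this row into the maximizing matrix. The resulting extreme matrix $R'$ satisfies $1+R'V_\epsilon\ge V_\epsilon$ off $\Lambda^*$, strictly at $x$. Iterating gives $V_{R'}\ge V_\epsilon$, strictly at $x$, which contradicts maximality.

By Step 1, $U_\epsilon=\epsilon^{\kappa_1}V_\epsilon$ is bounded. It is also rational in $\epsilon$, so it is Lipschitz on $(0,\epsilon_0]$.

*Step 3: the RL algorithm.* Put $W_t=H_t^{\epsilon(t)}U_{\epsilon(t)}$, so that $0\le W_t\le C$. The matrix $Q_t^{\epsilon(t)}$ is admissible. Thus (2), (7) and the Lipschitz bounds give, for every state $\zeta\notin\Lambda^*$,
$$(P_tW_{t+1})(\zeta)\le W_t(\zeta)-\epsilon(t)^{\kappa_1}\mathbf 1\{\zeta\in\mathcal S\}+C\big(\epsilon(t)-\epsilon(t+1)\big).$$
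Let $T$ be the first time at or after $t^*$ at which the chain is in $\Lambda^*$. Summing the inequality up to $T$ yields
$$\mathbb E\sum_{t^*\le\tau<T}\epsilon(\tau)^{\kappa_1}\mathbf 1\{X(\tau)\in\mathcal S\}\le C.$$

By (1), each sojourn in $\mathcal O$ has bounded conditional mean length. Each one, except possibly the first, is preceded by a visit to $\mathcal S$ at which $\epsilon(\tau)$ is at least as large. The indicator can therefore be dropped at the price of a larger constant $C''$. This constant is uniform in the starting time and state.

By Markov's inequality, the chain visits $\Lambda^*$ with conditional probability at least $1/2$ during any interval on which $\sum\epsilon(\tau)^{\kappa_1}\ge2C''$. Cut $[t^*,t)$ into intervals with sums in $[2C'',2C''+1]$ and a remainder with a smaller sum. The claim follows with $c_1=\ln2/(2C''+1)$. ∎

We can now finish the proof. Let $\lambda_t$ be the law of $X(t)$. Since $\pi^*$ is supported on $\mathcal S$, we have $D(t)=\|\lambda_t-\pi^*\|$. Hence
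$$D(t)\le\|(\lambda_{t^*}-\pi^*)P_{t^*,t}\|+\|\pi^*P_{t^*,t}-\pi^*\|,$$
and (P2) follows from Claim 1 and Lemma 5.

For $y\in\Lambda^*$ and $t^*\le\tau\le t$, Lemma 5 gives
$$\Pr\{X(t)\notin\Lambda^*\mid X(\tau)=y\}\le\frac{1-(\pi^*P_{\tau,t})(\Lambda^*)}{\pi^*(y)}\le C\epsilon(t^*).$$
The strong Markov property at $T$ then gives $M(t)\le C\epsilon(t^*)+\Pr\{T>t\}$. The event $T>t$ requires $X(t^*)\notin\Lambda^*$, so Claim 2 proves (P1).

The two convergence statements follow by letting $t\to\infty$ and then $t^*\to\infty$. ∎

### 5.4 Proof of Corollary 1

Let $(E,j)$ be $(M,1)$ or $(D,2)$, and apply Theorem 1 with $t^*=\lceil t/2\rceil$. For each of the stated schedules and all large $t$, we have $\epsilon(t^*)\le2\epsilon(t)$ and
$$c_j\sum_{\tau=t^*}^{t-1}\epsilon(\tau)^{\kappa_j}\ge c_j\,\frac t3\,\epsilon(t)^{\kappa_j}\ge2.$$
Therefore
$$\frac{E(t)}{\epsilon(t)}\le C+4e^{-2}\,\frac{E(t^*)}{\epsilon(t^*)}.$$
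Since $4e^{-2}<1$, induction shows that $E(t)/\epsilon(t)$ is bounded. ∎

## 6 Case studies

This section proves Theorem 2 by analyzing two coordination games. Throughout, $|\eta_i(t)|\le1/2$ and $\epsilon(t)$ need not be monotone. The constants $C,c$ depend only on $N$ and the $\gamma_i$.

### 6.1 Threshold games

Let $\mathcal A_i=\{0,1\}$ and $|s|=\sum_ia^i$. Write $\mathbf 0$ and $\mathbf 1$ for the two constant profiles. For an integer $0\le m\le N$, the game $\Gamma_m$ has utilities
$$u_i(s)=(2a^i-1)(|s|-m).$$
Suppose that player $i$ used both actions in the memory $(s,s')$. Its utility from action $1$ minus its utility from action $0$ is then $|s|+|s'|-2m$. So exploitation produces the profile
$$\Phi(s,s')=\begin{cases}s\wedge s'&\text{if }|s|+|s'|<2m,\\ s'&\text{if }|s|+|s'|=2m,\\ s\vee s'&\text{if }|s|+|s'|>2m,\end{cases}$$
where $\wedge$ and $\vee$ are the coordinatewise minimum and maximum.

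We use three properties of these games. The map $\Phi$ is nondecreasing. It equals $s\wedge s'$ whenever $|s\vee s'|\le m$. Exchanging the two actions turns $\Gamma_m$ into $\Gamma_{N-m}$.

**Lemma 6.** *In $\Gamma_m$, if $\Sigma=\sum_{t=t_1}^{t_2-1}\epsilon(t)^{m+1}\le1$, then*
$$\Pr\{z(t_2)\ne\mathbf 0\mid z(t_1)=\mathbf 0\}\le C\,\Sigma^{1/(m+1)}.$$

**Proof.** Consider an auxiliary process with the same signals, in which exploitation always produces $s\wedge s'$. Its players evolve independently. Call player $j$ *marked* after iteration $t$ if $a^j(t-1)\vee a^j(t)=1$. The two processes agree as long as at most $m$ players are marked.

Let $q_j(t)=\tilde\epsilon_j(t)/2$, and let $p_j(t)$ be the probability that $a^j(t-1)=a^j(t)=1$ in the auxiliary process. Set both to zero at $t_1-1$. Player $j$ plays $1$ with probability $1-q_j(t)$ after two ones, and with probability $q_j(t)$ otherwise. Hence
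$$p_j(t)\le(1-q_j(t))\,p_j(t-1)+q_j(t)\,q_j(t-1). \tag{8}$$
The probability $\beta_j(t)$ that $j$ is marked after iteration $t$ satisfies
$$\beta_j(t)\le p_j(t-1)+q_j(t-1)+q_j(t).$$
In what follows, $t$ ranges over $[t_1,t_2)$. By (8), $p_j(t)\le\max_\tau q_j(\tau)$ on this interval, and so $\beta_j(t)\le C\Sigma^{1/(m+1)}$.

For $m\ge1$, convexity and (8) give
$$q_j(t)\,p_j(t-1)^m\le p_j(t-1)^m-p_j(t)^m+q_j(t)\,q_j(t-1)^m.$$
Summing over $t$ and using Hölder's inequality yields $\sum_tq_j(t)\beta_j(t)^m\le C\Sigma$. This bound is immediate for $m=0$.

When the number of marked players first exceeds $m$, some player $i$ has just drawn action $1$, and $m$ other players are marked. By independence, and because $q_i(t)\le Cq_j(t)$, the probability that this happens in $[t_1,t_2)$ is at most
$$\sum_t\sum_iq_i(t)\sum_{\substack{I\subseteq\mathcal V\setminus\{i\}\\|I|=m}}\prod_{j\in I}\beta_j(t)\le C\sum_t\sum_jq_j(t)\beta_j(t)^m\le C\Sigma.$$
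Adding $\sum_j\beta_j(t_2-1)$ proves the lemma. ∎

**Lemma 7.** *Suppose that all rates are at most $1/2$ from time $t_0$ on. In $\Gamma_m$,*
$$\Pr\{z(t)=\mathbf 0\mid z(t_0)=\mathbf 0\}\ge c\exp\Big(-C\sum_{\tau=t_0}^{t-1}\epsilon(\tau)^{m+1}\Big).$$
*If $N=2m$, the same bound holds for the event that two copies with common signals, started at $\mathbf 0$ and $\mathbf 1$, are both at their starting states at time $t$.*

**Proof.** Choose $\sigma\in(0,1]$ so that the bound in Lemma 6 is at most $1/4$ when $\Sigma\le\sigma$. Divide $[t_0,t)$ into consecutive pieces. Each consists of a maximal, possibly empty, run with $\sum\epsilon(\tau)^{m+1}\le\sigma$, followed by one more iteration if any remains. There are at most $1+\sigma^{-1}\sum_{\tau=t_0}^{t-1}\epsilon(\tau)^{m+1}$ pieces.

Suppose that the copies under consideration begin a piece at their starting states. By Lemma 6, with symmetry and a union bound in the case of two copies, they are there at the end of the run with probability at least $1/2$. Nobody explores in the extra iteration with probability at least $2^{-N}$. Multiplying over the pieces proves the lemma. ∎

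It now suffices to prove the following for $(E,\kappa)=(M,\kappa_1)$ and $(E,\kappa)=(D,\kappa_2)$, each in a suitable game. Whenever $\epsilon(t)\to0$, there is $c'>0$, which may depend on the rates, such that
$$E(t)\ge c'\exp\Big(-C\sum_{\tau<t}\epsilon(\tau)^\kappa\Big)\quad\text{for all large }t. \tag{9}$$

To see this, note first that the assertions of Theorem 2 are trivial if $E(t)\not\to0$. Also,
$$E(t+1)\ge\Pr\{a^1(t)\ne a^1(t-1)\}\ge\gamma_1\epsilon(t)/4.$$
So $E(t)\to0$ forces $\epsilon(t)\to0$, and then (9) forces $\sum_t\epsilon(t)^\kappa=\infty$.

If moreover $\limsup_tt^{1/\kappa}E(t)<c_0$, then $\epsilon(t)^\kappa\le(4c_0/\gamma_1)^\kappa/t$ for large $t$. By (9), $E(t)$ is then at least a positive multiple of $t^{-C(4c_0/\gamma_1)^\kappa}$. This is a contradiction if $c_0$ is chosen with $C(4c_0/\gamma_1)^\kappa<1/\kappa$.

### 6.2 Case 1: A trap that is not stochastically stable

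Let $\Gamma^{(1)}=\Gamma_m$ with $m=\kappa_1-1$, so that $N-m=\kappa_2$. We first identify $\Lambda^*$, which does not depend on the schedule.

Start the algorithm at $\mathbf 1$, without deviations and with $\epsilon(t)=\alpha t^{-1/\kappa_2}$ for a small $\alpha$. Then $\sum_t\epsilon(t)^{\kappa_2+1}\le C\alpha^{\kappa_2+1}$. Lemma 6, with the actions exchanged, gives $\Pr\{z(t)\ne\mathbf 1\}\le C\alpha$ for all $t$. By Theorem 1, $\pi(t)\to\pi^*$. Letting $\alpha\to0$ shows that $\Lambda^*=\{\mathbf 1\}$.

Now take any rates tending to zero, and a large $t_0$. The event $z(t_0)=\mathbf 0$ has positive probability, since all players may draw $0$ twice. Lemma 7 gives (9) for $M$, which proves (Q1) for every $N\ge2$.

If $N$ is odd, then $\kappa_1=\kappa_2$. Since $D\ge M$, the same game proves (Q2).

### 6.3 Case 2: Two equally deep traps

Let $N=2m$, so that $\kappa_2=m+1$. Put $f(s,s')=|s|+|s'|-N$. This function is increasing, satisfies $|f|\le N$, and changes sign when the actions are exchanged. By symmetry, in $\Gamma_m$ we have $\pi^*f=0$, and $\mathbb Ef(z(t))=0$ under the uniform initialization. We break the symmetry without changing $\pi^*$.

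**The game.** For $N\ge4$, let $\Gamma^{(2)}$ be obtained from $\Gamma_m$ by adding $1$ to $u_i(\mathbf 1)$ for every $i$. Its exploitation map $\Phi'$ differs from $\Phi$ only at the memory $(\mathbf 1,\mathbf 0)$, where $\Phi=\mathbf 0$ and $\Phi'=\mathbf 1$.

**Limiting distribution.** Start both games at $\mathbf 1$ with common signals, no deviations, and $\epsilon(t)=\alpha t^{-1/\kappa_2}$. We have $\Phi(s,\mathbf 1)=\mathbf 1$ for every $s$, so the memory $(\mathbf 1,\mathbf 0)$ arises only when all players explore at once. Since $N>\kappa_2$, the two plays agree forever except with probability at most $C\sum_t\epsilon(t)^N\le C\alpha^N$. Applying Theorem 1 to both games and letting $\alpha\to0$ shows that they have the same $\pi^*$.

**Lower bound.** Take any rates tending to zero. Let $z$ and $z'$ be the plays of $\Gamma_m$ and $\Gamma^{(2)}$, with a common uniform initialization and common signals. Since $\Phi$ is nondecreasing and $\Phi'\ge\Phi$, we have $z'(t)\ge z(t)$ for all $t$. Hence, in $\Gamma^{(2)}$,
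$$D(t)\ge\frac1N\,\mathbb E\big[f(z'(t))-f(z(t))\big]\ge2\Pr\{z(t)=\mathbf 0,\ z'(t)=\mathbf 1\}. \tag{10}$$

Choose $t_0$ from which on all rates are at most $1/2$. With positive probability, all players draw $1$ at $t_0$, all draw $0$ at $t_0+1$, and nobody explores in the next two iterations. Then $z(t_0+4)=\mathbf 0$ and $z'(t_0+4)=\mathbf 1$.

From that time on, $z'$ dominates the play of $\Gamma_m$ started at $\mathbf 1$ with the same signals. The second part of Lemma 7 and (10) give (9) for $D$. This proves (Q2) for even $N\ge4$.

**Two players.** For $N=2$, take $\Gamma^{(2)}=\Gamma_1$ with $s(0)=s(1)=\mathbf 1$, and call this play $z'$. Let $z$ be the uniformly initialized play with the same signals. Then $z'\ge z$, and (10) holds again. If all rates are less than $1$, then with positive probability $z$ starts at $\mathbf 0$ and nobody explores before $t_0$. Lemma 7 gives (9), and the proof of Theorem 2 is complete. ∎

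## 7 Conclusion

Under Assumptions 1 and 2, the RL algorithm converges to the stochastically stable set in every $N$-player game exactly when $\sum_t\epsilon(t)^{\lceil N/2\rceil}=\infty$. Its law converges to $\pi^*$ in every game and from every initialization exactly when $\sum_t\epsilon(t)^{\lfloor N/2\rfloor+1}=\infty$. The optimal worst-case rates are $t^{-1/\lceil N/2\rceil}$ and $t^{-1/(\lfloor N/2\rfloor+1)}$. We have not optimized the dependence of the constants on the size of the game.
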